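# The Cost of a Greedy Broyden Step: Tight Bounds on Jacobian–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy Broyden's method of Ye, Lin and Zhang corrects the column in which the approximate Jacobian has the largest error, and it reads the whole $n\times n$ Jacobian to find that column. We determine how far this cost can be lowered. Fix $\theta\in(0,1)$ and ask for one update that, with probability at least $2/3$, achieves a $\theta$ fraction of the greedy decrease in squared Frobenius error. We count worst-case matrix–vector products of adaptive randomized algorithms in exact arithmetic. With Jacobian–vector products alone, the cost is $\Theta(n)$ for a coordinate direction and $\Theta(n^{2/3})$ for an arbitrary direction. If products with the transposed Jacobian are also available, the cost is $\Theta(\log n)$ for a coordinate direction, where we find the leading constant, and $\Theta(\log\log n)$ for an arbitrary direction.

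## 1 Introduction

We are concerned with a system of nonlinear equations
$$F(x)=0,$$
where $F:\mathbb R^n\to\mathbb R^n$ is differentiable with Jacobian $J(x)$. Quasi-Newton methods iterate $x_{k+1}=x_k-B_k^{-1}F(x_k)$ and modify $B_k$ by a term of low rank, in order to avoid forming and factoring $J$. Ye, Lin and Zhang [23] use the following version of Broyden's update [4]:
$$B_{k+1}=B_k+\frac{(J(x_{k+1})-B_k)u_ku_k^\top}{u_k^\top u_k}. \tag{1}$$
Their *random* rule draws $u_k$ from an isotropic distribution. Their *greedy* rule takes the coordinate vector that decreases the Frobenius error the most. They prove explicit local superlinear rates for both.

The greedy rule is the faster of the two in their experiments, and one greedy update can remove $n$ times as much squared error as a random update removes on average. Both rules take $O(n^2)$ arithmetic operations. However, the random rule needs one Jacobian–vector product, while the greedy rule needs all $n$ columns, which is as much derivative information as a Newton step uses.

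We ask how many products are needed to obtain a fixed fraction $\theta\in(0,1)$ of the greedy decrease with probability at least $2/3$. The worst-case answers for one update are as follows, with constants depending on $\theta$.

| | coordinate direction | arbitrary direction |
|---|---|---|
| products with $J$ | $\Theta(n)$ | $\Theta(n^{2/3})$ |
| products with $J$ and $J^\top$ | $\Theta(\log n)$ | $\Theta(\log\log n)$ |

Our contributions are the following.

1. With both kinds of products, we give an algorithm of cost $O(\log\log n)$ and prove a matching lower bound. The best earlier upper bound that we know is $O(\log n)$. The hard instance hides one large diagonal entry among the vertices of many regular trees.
2. Without the transpose, we give an algorithm of cost $O(n^{2/3})$ and prove that this order is optimal. This lower bound and the previous one apply to every rank-one update formula.
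3. If the direction must be a coordinate vector, as in the original greedy rule, then without the transpose no algorithm saves more than a constant factor over reading the Jacobian. With the transpose, a nonadaptive Gaussian sketch is asymptotically optimal, including its leading constant.

**Organization.** Section 2 discusses earlier work, and Section 3 defines the query problem. Section 4 presents the algorithms and the main theorems, which are proved in Section 5. Section 6 concludes. The proofs of the lemmas are in the appendix.

## 2 Related Work

Greedy quasi-Newton updates were introduced for minimization by Rodomanov and Nesterov [18] and carried over to equations in [23]. Later work developed block updates [12] and randomized methods for nonsquare systems [13]. Adjoint Broyden methods [19] use products with $J^\top$. These papers analyze the convergence of particular rules, whereas we bound the cost of every rule that competes with the greedy one.

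The best direction in (1) is a top right singular vector of the error matrix. The randomly started power method approximates its gain to a constant factor with $O(\log n)$ products [11]. Simchowitz, El Alaoui and Recht [20] proved that this order is necessary for approximating a top eigenvector. We use their Gaussian conditioning argument in Lemma 5.1. Their hidden direction is uniform on the sphere, so their bound does not apply when the benchmark is the best coordinate.

Selecting a large column from a Gaussian sketch is the pivoting rule of randomized QR [6, 14]. The logarithmic upper bound in Theorem 4.3 is the standard analysis of that rule, and our contribution there is the lower bound. Matrix-free estimators of large entries and of column norms appear in [9, 21]. Halikias, Hochstenbach and Townsend [8] show that near-optimal low-rank approximation needs $n$ products without the transpose. They compare the remaining error with the optimum, while we compare the decrease in error with that of the best column.

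Products with a rank-one matrix, without its transpose, are linear measurements of a vector. This is the setting of adaptive sparse recovery [2, 10, 16]. The Gaussian instances used there give $\Omega(n/\log n)$ for the upper left entry of our table, and we remove the logarithm. The $\Omega(\log\log n)$ bound of Price and Woodruff [16] does not imply ours, since one transposed product reveals their entire vector.

We borrow several other ideas. Algorithm 2 combines median elimination [7] with a quadratic score of the kind used in compressive covariance estimation [3, 17]. The resemblance between a looped vertex and a regular tree is the covering argument from anonymous networks [1]. Extracting a common component from a family of distributions is the splitting technique of [15].

## 3 Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_n$ are the coordinate vectors. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ denotes the Frobenius norm. A standard Gaussian vector or matrix has independent $N(0,1)$ entries. Asymptotic notation refers to $n\to\infty$. For $\lambda>1$ we put
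$$D(\lambda)=\tfrac12(\lambda-1-\ln\lambda).$$

### 3.2 Broyden's Update

Fix one step, with approximation $B$, Jacobian $J$ and error $E=B-J$. The update (1) along $u\ne0$ changes the error to $E(I-uu^\top/u^\top u)$. Its *gain* is therefore
$$\|B-J\|_F^2-\|B_+-J\|_F^2=\frac{\|Eu\|^2}{\|u\|^2}.$$
The greedy rule gains $\gamma:=\max_j\|Ee_j\|^2$.

**Definition 1.** A vector $u\neq0$ is *$\theta$-greedy* if $\|Eu\|^2\ge\theta\gamma\|u\|^2$.

Any other rank-one correction $B_+=B-wu^\top$ with $\|u\|=1$ gains $2w^\top Eu-\|w\|^2\le\|Eu\|^2$. Hence every rank-one update that gains at least $\theta\gamma$ supplies a $\theta$-greedy direction.

### 3.3 Two Query Models

Since $B$ is known, products with $J$ are equivalent to products with $E$. A *forward query* returns $Ez$, and an *adjoint query* returns $E^\top v$. Algorithms may be adaptive and randomized, and they may apply arbitrary Borel measurable rules to the exact answers.

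**Definition 2.** $Q_1(n,\theta)$ is the least $q$ for which some algorithm, making at most $q$ forward queries, returns a $\theta$-greedy vector with probability at least $2/3$ for every $E\in\mathbb R^{n\times n}$. The number $Q_2(n,\theta)$ is defined in the same way with both kinds of queries allowed and counted. We write $Q_1^{\rm c}$ and $Q_2^{\rm c}$ when the output must be a coordinate vector.

## 4 Greedy Broyden Steps from Few Products

We first describe two algorithms and the ideas behind them. We then state the main results and compare the costs.

### 4.1 Algorithm Description

**Algorithm 1 (forward and adjoint queries).** The parameter is an integer $p\ge1$.

1. Draw a standard Gaussian vector $g$ and compute $y=(E^\top E)^pg$.
2. Choose $i$ maximizing $|y_i|$.
3. Return $u=(E^\top E)^pe_i$, or $e_1$ if this vector is zero.

**Algorithm 2 (forward queries only).** The parameter is $\kappa\ge1$. Start with $S=[n]$. For $s=0,1,\dots$, as long as $|S|>\lceil\kappa n^{2/3}\rceil$, perform the following stage with $q=\lceil\kappa n^{2/3}2^{-s/3}\rceil$.

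1. Query $q$ coordinate vectors drawn independently and uniformly from $S$.
2. Draw $X\in\mathbb R^{n\times q}$ with independent random signs in the rows indexed by $S$ and zeros elsewhere. Compute $Y=EX$.
3. Give each $i\in S$ the score $\|YX^\top e_i\|^2/q^2$. Keep in $S$ only the $\lfloor|S|/2\rfloor$ indices with the highest scores.

Finally, query every $e_i$ with $i\in S$. Return a vector of largest gain in the span of all the queries, on which $E$ is known.

### 4.2 Motivation

This subsection is informal. The power method needs about $\log n$ steps because one component must overtake the total weight of $n$ others. A large coordinate only has to overtake the *maximum* of $n$ Gaussian variables, which is of order $\sqrt{\log n}$. This takes about $\log\log n$ steps, after which Algorithm 1 restarts from the coordinate it has found.

To see the obstruction to doing better, compare a vertex carrying $d$ loops with an interior vertex of a $d$-regular tree. The first gives the adjacency matrix a column of norm $d$, while the whole tree has norm at most $2\sqrt d$. Yet both vertices return $d$ times the query value whenever the query is constant on their neighborhood. Under random labels and a little noise, many tree vertices imitate the looped vertex by chance. Their proportion decays at most doubly exponentially in the number of queries.

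The exponent $2/3$ comes from a dichotomy. If $\|E\|^2\gg\gamma n/q$, then a random $q$-dimensional subspace already contains a good direction. Otherwise the scores of Algorithm 2 estimate the squared column norms, up to a common shift, with variance $O(\gamma^2n^2/q^3)$. They are informative once $q\gg n^{2/3}$.

### 4.3 Main Results

**Theorem 4.1.** There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and all $\theta\in(0,1)$,
$$\left\lfloor\frac{\ln\ln n}{4\ln(170/\theta)}\right\rfloor\le Q_2(n,\theta)\le4\left\lceil\frac{\ln(50\ln 6n)}{2\ln(1/\theta)}\right\rceil .$$

Thus $Q_2(n,\theta)=\Theta(\log\log n)$ for fixed $\theta$. For $\theta\le1/2$ the dependence on $\theta$ is also determined: $1+Q_2(n,\theta)$ is within absolute constant factors of $1+\ln\ln n/\ln(1/\theta)$.

**Theorem 4.2.** For every fixed $\theta\in(0,1)$, we have $Q_1(n,\theta)=\Theta(n^{2/3})$.

**Theorem 4.3.** For every fixed $\theta\in(0,1)$, we have $Q_1^{\rm c}(n,\theta)=\Theta(n)$ and
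$$Q_2^{\rm c}(n,\theta)=(1+o(1))\,\frac{2\ln n}{\theta^{-1}-1+\ln\theta}.$$

**Remark 4.4.** The local hypotheses of [23] do not make the problem easier. Take $B=I$ and $F(x)=(I-\epsilon E)x-b$ with $b$ known. The Jacobian is constant, a function value is equivalent to one forward query, and the $\theta$-greedy directions do not depend on $\epsilon>0$. Each of our hard distributions forces failure with probability at least $1/2$ for large $n$. By taking $\epsilon$ small, the lower bounds therefore persist under the promise that $\|B-J\|_F$ is below any prescribed positive number.

### 4.4 Comparison of Costs

For fixed $\theta$, restricting the update to coordinates raises the cost from order $n^{2/3}$ to order $n$ without adjoints, and from order $\log\log n$ to order $\log n$ with them. So it is much cheaper to compete with the best column than to find a good column. With adjoints, it is also exponentially cheaper than approximating the best direction [20].

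Either algorithm can be safeguarded. At most two more forward queries compare its output with a uniformly random coordinate vector. Updating along the better of the two gives
$$\mathbb E\|B_+-J\|_F^2\le(1-1/n)\|B-J\|_F^2 .$$
This is the estimate [23, Lemma 4.1] on which the convergence analysis of that paper rests.

## 5 Analysis of the Query Complexity

Each lower bound uses a distribution of inputs, so by averaging over the random seed we may take the algorithm to be deterministic. By Gram–Schmidt we may assume that its forward queries are orthonormal, and likewise its adjoint queries. A redundant query is replaced by a new orthogonal one. We call such an algorithm *normalized*. A hard matrix with fewer than $n$ rows is padded with zero rows.

The first lemma turns exact queries into noisy ones.

**Lemma 5.1.** Let $T\in\mathbb R^{m\times n}$ be fixed and let $G$ be standard Gaussian. The run of a normalized algorithm on $T+G$ can be simulated, with the same queries and without knowledge of $T$, from the answers $Tz+g$ and $T^\top v+g$. Here $g$ is a fresh standard Gaussian vector for each query. If all queries are forward, these noisy answers have the same joint law as the exact ones.

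Next we define the instance for Theorem 4.1. Let $d\ge2$ and $q\ge1$ be integers with
$$(10d)^q\le(\ln n)^{1/4}. \tag{2}$$
Consider the rooted tree of depth $q$ in which every vertex of depth less than $q$ has degree $d$. It has at most $2d^r$ vertices of depth at most $r$. Form a graph on $n$ vertices from

- $\lfloor(n-1)/(2d^q)\rfloor$ disjoint copies of this tree,
- one further vertex $o$ with $d$ loops, and
- isolated vertices for the remainder.

We regard $o$ as having degree $d$ and as being its own only neighbor. Label the vertices by a uniformly random bijection $\pi$ onto $[n]$. Let $T$ be the resulting adjacency matrix and put $j=\pi(o)$, so that $Te_j=de_j$.

**Lemma 5.2.** Suppose a deterministic algorithm makes $q$ adaptive queries $z$ with $\|z\|^2=n$, receives $Tz+g$ with fresh standard Gaussian noise each time, and returns a unit vector $u$. Then $\mathbb P(|u_j|\ge1/d)=o(1)$, uniformly over the algorithm and all $d,q$ satisfying (2).

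The last two lemmas concern forward queries.

**Lemma 5.3.** Suppose $\gamma>0$, and fix $j$ with $\|Ee_j\|^2=\gamma$. Condition on the stages of Algorithm 2 before stage $s$, and suppose $j\in S$. Then either the queries of stage $s$ span a $\theta$-greedy vector or $j$ is kept, except with probability
$$O\big((1-\theta)^{-2}\kappa^{-3}2^{-s}+n^{-5/9}\big).$$
The implied constant is absolute.

**Lemma 5.4.** Let $w\in[-1,1]^n$ have density $f(w)\propto\prod_i(1-w_i^2)^4$, and let $j\in[n]$ be independent and uniform. For every $\lambda>0$ there is $c>0$ such that, for large $n$, no algorithm identifies $j$ with probability above $1/2$ from at most $cn$ adaptive linear measurements of $w+\lambda e_j$.

We now prove the theorems. The standard probability bounds that we use are collected in Lemma A.1.

### Proof of Theorem 4.1

*Upper bound.* Assume $\gamma>0$, since otherwise every direction is $\theta$-greedy. Put $m_s(i)=e_i^\top(E^\top E)^se_i$. For each $i$, these numbers are the moments of a probability measure on $[0,\infty)$. If $j$ is a largest column, Jensen's inequality gives $m_{2p}(j)\ge\gamma^{2p}$.

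In Algorithm 1 we have $y_l\sim N(0,m_{2p}(l))$ for each $l$. With probability at least $2/3$, both
$$y_j^2\ge m_{2p}(j)/25\qquad\text{and}\qquad y_l^2\le2\ln(6n)\,m_{2p}(l)\ \text{ for all }l$$
hold. The selected index then satisfies $m_{2p}(i)\ge\gamma^{2p}/(50\ln6n)$. By Jensen's inequality again,
$$\frac{\|Eu\|^2}{\|u\|^2}=\frac{m_{2p+1}(i)}{m_{2p}(i)}\ge m_{2p}(i)^{1/(2p)}\ge\frac{\gamma}{(50\ln6n)^{1/(2p)}}.$$
The algorithm makes $4p$ queries, and the last expression is at least $\theta\gamma$ once $p\ge\ln(50\ln6n)/(2\ln(1/\theta))$.

*Lower bound.* Let $q$ be the left side of the theorem. We may assume $q\ge1$. Put $d=\lceil16/\theta\rceil\le17/\theta$, so that (2) holds, and take
$$E=T+G/\sqrt n$$
with $G$ an independent standard Gaussian matrix.

The adjacency matrix of a tree is $P+P^\top$, where $P$ records the edges from parent to child. Since $PP^\top$ is diagonal with entries at most $d$, each tree has norm at most $2\sqrt d$. With probability $1-o(1)$ we have $\|G\|\le3\sqrt n$. In that case $\sqrt\gamma\ge d-3$, and a $\theta$-greedy unit vector $u$ satisfies
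$$\sqrt\theta\,(d-3)\le\|Eu\|\le d|u_j|+2\sqrt d+3 .$$
As $\sqrt\theta\,d\ge4\sqrt d$ and $d\ge16$, this implies $d|u_j|\ge2\sqrt d-6\ge2$.

Apply Lemma 5.1 to $\sqrt n\,T+G$. Since $T$ is symmetric, both kinds of queries reduce to those of Lemma 5.2. Hence an algorithm with $q$ queries succeeds with probability $o(1)$, uniformly in $\theta$. ∎

### Proof of Theorem 4.2

*Upper bound.* Algorithm 2 has $O(\log n)$ stages and makes $O(\kappa n^{2/3})$ queries. It succeeds if some stage spans a $\theta$-greedy vector. It also succeeds if the index $j$ of Lemma 5.3 survives all stages, because $e_j$ is then queried. Summing the bound of that lemma, the failure probability is $O((1-\theta)^{-2}\kappa^{-3})+o(1)$. This is below $1/3$ for a suitable $\kappa=\kappa(\theta)$ and large $n$.

*Lower bound.* Put $q=\lfloor(\theta n/200)^{2/3}\rfloor$ and $\beta=20/\theta$. Take the $q\times n$ matrix
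$$E=G+\sqrt\beta\,ae_j^\top, \tag{3}$$
where $G$ and $a$ are standard Gaussian, $j$ is uniform, and all three are independent. Given an algorithm with $q-1$ queries, append its output as a last query and normalize. The output then lies in the span of orthonormal queries $z_1,\dots,z_q$. By Lemma 5.1 the answers have the form
$$y_t=\sqrt\beta\,(e_j^\top z_t)\,a+g_t .$$
Let $\mathbb P_j$ be their law given $j$, and let $\mathbb P_0$ be their law when $y_t=g_t$. Write $Y=[y_1,\dots,y_q]$ and $h=10q/n$, and define
$$\mathcal A_j=\Big\{\|Y\|^2\le9q,\ \ \sum_{t\le q}(e_j^\top z_t)^2\le h\Big\}.$$

With probability $1-o(1)$ we have $\gamma\ge\|Ee_j\|^2\ge\beta q/2$. Success then requires $\|Y\|^2\ge\theta\gamma\ge10q$, so the algorithm fails on $\mathcal A_j$. On the other hand $\sum_j\sum_t(e_j^\top z_t)^2=q$, and $Y$ is standard Gaussian under $\mathbb P_0$. Therefore
$$\frac1n\sum_j\mathbb P_0(\mathcal A_j)\ge0.9-o(1). \tag{4}$$

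To pass from $\mathbb P_0$ to $\mathbb P_j$, we cap the signal. For $t\le q$, put $c_t=e_j^\top z_t$ if $\sum_{s\le t}(e_j^\top z_s)^2\le h$, and $c_t=0$ otherwise. Put $c_{q+1}=(h-\sum_{t\le q}c_t^2)^{1/2}$. Each $c_t$ is determined by the earlier answers. Let $\widetilde{\mathbb P}_j$ be the law of the experiment with answers
$$y_t=\sqrt\beta\,c_ta+g_t,\qquad t\le q+1 .$$
This experiment agrees with the original one until the cap is exceeded, so $\widetilde{\mathbb P}_j(\mathcal A_j)=\mathbb P_j(\mathcal A_j)$.

Extend $\mathbb P_0$ by one more pure-noise answer, and set $\zeta=\sum_{t\le q+1}c_ty_t$. Since $\sum_tc_t^2=h$,
$$\frac{d\widetilde{\mathbb P}_j}{d\mathbb P_0}=\mathbb E_a\,e^{\sqrt\beta\,a^\top\zeta-\beta h\|a\|^2/2}=(1+\beta h)^{-q/2}\exp\Big(\frac{\beta\|\zeta\|^2}{2(1+\beta h)}\Big).$$
Under $\mathbb P_0$ the terms $c_ty_t$ are martingale differences, so $\mathbb E_0\|\zeta\|^2=qh$. Thus
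$$\mathrm{KL}(\mathbb P_0\,\|\,\widetilde{\mathbb P}_j)=\frac q2\Big(\ln(1+\beta h)-\frac{\beta h}{1+\beta h}\Big)\le\frac{q\beta^2h^2}{4}\le\frac14 .$$
Pinsker's inequality bounds the total variation distance by $1/\sqrt8<0.36$. Together with (4), this shows that the algorithm fails with probability at least $0.54-o(1)$. ∎

### Proof of Theorem 4.3

*Forward queries.* Clearly $Q_1^{\rm c}\le n$. For the lower bound, take $E=e_1(w+\lambda e_j)^\top$ as in Lemma 5.4, with $\lambda=2+\theta^{-1/2}$. Column $j$ has norm above $\theta^{-1/2}$, and all other columns have norm at most $1$. Thus $e_j$ is the only $\theta$-greedy coordinate vector, and the lemma gives $Q_1^{\rm c}=\Omega(n)$.

*Both kinds of queries, upper bound.* Fix $1<\lambda<1/\theta$ and $\epsilon>0$, and let $q=\lceil(1+\epsilon)\ln n/D(\lambda)\rceil$. Compute $E^\top V$ for a standard Gaussian $V\in\mathbb R^{n\times q}$, and return the index with the largest score $\|V^\top Ee_i\|^2$.

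Each score is distributed as $\|Ee_i\|^2\chi_q^2$. With probability at least $1-n^{-\epsilon}$, every coordinate that is not $\theta$-greedy has score below $\theta\lambda\gamma q$. Since $\theta\lambda<1$, a largest column exceeds this value with probability $1-o(1)$. Letting $\lambda\uparrow1/\theta$ and $\epsilon\downarrow0$ gives $\limsup Q_2^{\rm c}/\ln n\le1/D(1/\theta)$.

*Both kinds of queries, lower bound.* Fix $\lambda>1/\theta$ and $\epsilon\in(0,1)$, and let $q=\lfloor(1-\epsilon)\ln n/D(\lambda)\rfloor$. Use the matrix (3) with $m=\lceil\ln^2n\rceil$ rows and $\beta=\lambda-1$. With probability $1-o(1)$, column $j$ has squared norm $(\lambda+o(1))m$ and all other columns have squared norm at most $(1+o(1))m$. Then $e_j$ is the only correct output.

Given an algorithm with $q-1$ queries, append its output as a forward query and normalize. Let $h_j=\sum(e_j^\top z)^2$, summed over the forward queries $z$. Returning $e_j$ forces $h_j=1$. It therefore suffices to show that $\mathcal B_j=\{h_j>m^{-2}\}$ has probability $o(1)$ on average over $j$. We use the noisy answers of Lemma 5.1 and compare three laws:

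- under $\mathbb P_j$, forward answers are $\sqrt\beta(e_j^\top z)a+g$ and adjoint answers are $\sqrt\beta(a^\top v)e_j+g$;
- under $\mathbb P_j'$, forward answers are pure noise and adjoint answers are unchanged;
- under $\mathbb P_0$, all answers are pure noise.

Modify $\mathbb P_j$ by removing the forward signal, starting with the first query that takes the running value of $h_j$ above $m^{-2}$. This does not change the probability of $\mathcal B_j$. Given $a$, the chain rule bounds the divergence of the modified law from $\mathbb P_j'$ by $\beta\|a\|^2/(2m^2)$, which has mean $\beta/(2m)$. By Pinsker's inequality,
$$\mathbb P_j(\mathcal B_j)\le\mathbb P'_j(\mathcal B_j)+o(1).$$

Under $\mathbb P'_j$, the history depends on $a$ only through its inner products with the earlier adjoint queries. A new adjoint query $v$ is orthogonal to these, so $a^\top v$ is a fresh standard normal variable. The adjoint answers are therefore independent $N(0,I+\beta e_je_j^\top)$ vectors, and we may draw $q$ of them in advance.

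The log-likelihood ratio of this list against pure noise is a sum of $q$ independent, identically distributed terms of mean $D(\lambda)$. By the law of large numbers, the ratio is at most $n^{1-\epsilon/2}$ with $\mathbb P'_j$-probability $1-o(1)$. Since $\sum_jh_j\le q$, at most $qm^2$ of the events $\mathcal B_j$ occur together. Hence
$$\frac1n\sum_j\mathbb P'_j(\mathcal B_j)\le o(1)+n^{-\epsilon/2}\sum_j\mathbb P_0(\mathcal B_j)\le o(1)+n^{-\epsilon/2}qm^2=o(1).$$
Letting $\lambda\downarrow1/\theta$ and $\epsilon\downarrow0$ gives $\liminf Q_2^{\rm c}/\ln n\ge1/D(1/\theta)$. ∎

## 6 Conclusion

We have determined, in four query settings, the order of the number of products needed to obtain a fixed fraction of the gain of one greedy Broyden update. Reading the Jacobian is optimal up to a constant factor only when the update must use a coordinate and adjoints are unavailable. In none of the settings does a number of products independent of $n$ suffice.

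The results are asymptotic worst-case statements about a single update. They do not bound the number of iterations needed to solve $F(x)=0$, and they do not exclude sharing queries between iterations. The amortized cost along a nonlinear iteration and the sharp dependence on $1-\theta$ as $\theta\to1$ are not settled here.

## Appendix A: Auxiliary Results

**Lemma A.1.** The following standard bounds hold.

1. A standard Gaussian $N\times N$ matrix satisfies $\mathbb P(\|G\|>3\sqrt N)\le e^{-N/2}$ [5, Theorem II.13].
2. There is an absolute constant $c_0$ such that an $N\times q$ matrix of independent random signs with $q\le N$ satisfies $\mathbb P(\|X\|^2>c_0N)\le2e^{-N}$ [22, Theorem 4.4.5].
3. For $\xi\sim N(0,1)$ and $s\geq 0$, we have $\mathbb P(|\xi|>s)\le e^{-s^2/2}$ and $\mathbb P(|\xi|<1/5)<1/6$.
4. For $\lambda>1$, we have $\mathbb P(\chi_q^2\ge\lambda q)\le e^{-qD(\lambda)}$.
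5. (Pinsker) The total variation distance between two laws is at most $\sqrt{\mathrm{KL}/2}$.

## Appendix B: Missing Proofs

### B.1 Proof of Lemma 5.1

Let $P$ and $R$ be the projectors onto the orthogonal complements of the earlier adjoint and forward queries, respectively. We show by induction that, given the history, $PGR$ has the law of $PG'R$ with $G'$ a fresh standard Gaussian matrix. This holds at the start.

A new forward query satisfies $z=Rz$ and $\|z\|=1$. The component $(I-P)(T+G)z$ of its answer is determined by the earlier adjoint answers. The remaining component is $PTz+PGRz$, which has the conditional law of $P(Tz+g)$. Moreover, $PGRz$ is conditionally independent of $PG(R-zz^\top)$, so the induction hypothesis persists. Adjoint queries are treated symmetrically. If there are none, then $P=I$ throughout. ∎

### B.2 Proof of Lemma 5.2

Throughout, $n$ exceeds an absolute constant. Define
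$$\delta_0=e^{-\sqrt{\ln n}},\qquad\delta_{t+1}=\delta_t^{10d}.$$
By (2),
$$\delta_t\le\min\{1/d,\,1/32\},\qquad\delta_t^{\,d^r}\ge e^{-(\ln n)^{3/4}}\quad\text{whenever }t+r\le q. \tag{5}$$

We reveal extra information as the algorithm runs, and we call everything revealed the *history*. We may also declare a *failure*, which will be an event determined by the history. After $t$ queries without failure, the history will determine the answers so far, a vertex set $V_t\ni o$, and the values of $\pi$ outside $V_t$. It therefore determines $C_t=\pi(V_t)$. We maintain two properties.

- **(I1)** Given the history, $\pi$ restricted to $V_t$ is a uniform bijection onto $C_t$.
- **(I2)** For each $0\le r\le q-t$, at least $n\delta_t^{\,d^r}$ trees have all their vertices of depth at most $r$ in $V_t$.

At $t=0$, let $V_0$ consist of all vertices. Both properties hold, because the number of trees is at least $n\delta_0$.

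Now let $t<q$, write $\delta=\delta_t$, and let $z$ be the next query. By (I2) with $r=0$, we have $|C_t|\ge n\delta$.

*Step 1: rounding the query.* Partition $\mathbb R$ into intervals of length $\delta^2$, and group the indices $i\in C_t$ according to the interval containing $z_i$. Reveal the group $K$ that contains $\pi(o)$, together with the vertex set $W=\pi^{-1}(K)$.

By (I1), $\pi(o)$ is uniform on $C_t$. At most $n\delta^2\le\delta|C_t|$ indices have $|z_i|>1/\delta$, and at most $3\delta^{-3}$ intervals meet $[-1/\delta,1/\delta]$. Hence
$$|K|\ge\delta^4|C_t| \tag{6}$$
except with probability $4\delta$. Declare a failure if (6) is false.

Let $\bar z$ be the left endpoint of the interval of $K$. Obtain $\hat z$ from $z$ by replacing the entries indexed by $K$ with $\bar z$. The row sums of $T$ are at most $d$, so every entry of $Tz-T\hat z$ has absolute value at most $d\delta^2\le\delta$.

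*Step 2: splitting the noise.* Let $\phi$ be the standard normal density. For $|\epsilon|\le\delta$ we have $\phi(s-\epsilon)\ge\phi(|s|+\delta)$. The function on the right has integral $1-\rho$ with $0<\rho\le\delta$. Consequently
$$N(\epsilon,1)=(1-\rho)\,\nu+\rho\,\nu_\epsilon$$
for probability measures $\nu$ and $\nu_\epsilon$, where $\nu$ and $\rho$ do not depend on $\epsilon$.

Mark each vertex independently with probability $\rho$, and reveal the marks. Given $\pi$ and the marks, generate the entries of the answer $y$ independently as follows. For $i=\pi(v)$, add to $(T\hat z)_i$ a sample from $\nu$ if $v$ is unmarked, and a sample from $\nu_\epsilon$ with $\epsilon=(Tz-T\hat z)_i$ if $v$ is marked. Averaged over the marks, $y$ has the required law $N(Tz,I)$. Declare a failure if $o$ is marked.

*Step 3: preserving (I1).* Let $V_{t+1}$ consist of the vertices $v$ of degree $d$ such that $v$ and all its neighbors are unmarked and lie in $W$. Then $o\in V_{t+1}\subseteq W$. Reveal $\pi$ outside $V_{t+1}$.

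Given $K$ and $W$, the bijection from $W$ to $K$ is uniform. The marks are independent of $\pi$, and $V_{t+1}$ depends only on $W$ and the marks. So before $y$ is revealed, the restriction of $\pi$ to $V_{t+1}$ is uniform. It stays uniform afterwards, because the conditional law of $y$ does not depend on this restriction:

- An entry indexed by $C_{t+1}$ is $d\bar z$ plus a sample from $\nu$.
- An unmarked vertex $v\notin V_{t+1}$ has a revealed label. Its entry is $\sum_{v'\sim v}\hat z_{\pi(v')}$ plus a sample from $\nu$. Each neighbor in $V_{t+1}$ contributes $\bar z$, and all other neighbors have revealed labels.
- A marked vertex and all its neighbors lie outside $V_{t+1}$, so all their labels are revealed.

*Step 4: preserving (I2).* Fix $r\le q-t-1$, and condition on the old history and on $K$. Write $k=|K|$ and $N=|C_t|$. Then $W\setminus\{o\}$ is a uniform $(k-1)$-subset of $V_t\setminus\{o\}$.

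Consider a tree whose vertices of depth at most $r+1$ all lie in $V_t$, and let $b\le2d^{r+1}$ be their number. By (2), (5) and (6), we have $k\ge n\delta^5\ge4b$. The probability that these $b$ vertices are all unmarked and in $W$ is
$$(1-\rho)^b\prod_{l=1}^b\frac{k-l}{N-l}\ge(\delta^4/4)^b .$$
When this happens, all vertices of depth at most $r$ in that tree belong to $V_{t+1}$.

The factors $(k-l)/(N-l)$ are nonincreasing in $l$, so these events have nonpositive covariance for distinct trees. The number that occur therefore has variance at most its mean $\mu$. By (I2) and (5),
$$\mu\ge n\,(\delta^9/16)^{d^{r+1}}\ge2n\,\delta^{10d^{r+1}}=2n\,\delta_{t+1}^{\,d^r}\ge\sqrt n .$$
By Chebyshev's inequality, at least $\mu/2$ of the events occur, except with probability $4/\sqrt n$. Declare a failure if (I2) is false at time $t+1$.

*Step 5: the output.* The total probability of failure is at most $q(5\delta_0+4q/\sqrt n)$. Without failure, $|C_q|\ge\sqrt n$, the history determines $u$, and $j$ is conditionally uniform on $C_q$. A unit vector has at most $d^2$ entries of absolute value at least $1/d$. Hence
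$$\mathbb P(|u_j|\ge1/d)\le5q\delta_0+\frac{4q^2+d^2}{\sqrt n},$$
which tends to zero uniformly under (2). ∎

### B.3 Proof of Lemma 5.3

Let $N=|S|$. While the algorithm runs, $n^{2/3}<N\le n2^{-s}$. It follows that
$$n^{5/9}\le q\le N,\qquad N^2/q^3\le\kappa^{-3}2^{-s}.$$
Restrict $X$ and all vectors to the rows in $S$, and let $H$ be the Gram matrix of the columns of $E$ indexed by $S$. We may assume that $n$ is large. There are three cases.

*Case 1: at least $N/4$ coordinates in $S$ are $\theta$-greedy.* Step 1 of the stage queries one of them, except with probability $(3/4)^q$.

*Case 2: $\|H\|\ge2c_0\gamma N/q$.* Let $w$ be a top unit eigenvector of $H$. The variable $\|X^\top w\|^2$ has mean $q$ and variance at most $2q$. Except with probability $8/q+2e^{-N}$, we have both $\|X^\top w\|^2\ge q/2$ and $\|X\|^2\le c_0N$. The vector $u=XX^\top w$ lies in the span of the queries, and
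$$\frac{u^\top Hu}{\|u\|^2}\ge\frac{\|H\|\,\|X^\top w\|^4}{\|X\|^2\|X^\top w\|^2}\ge\gamma .$$

*Case 3: neither of the above holds.* Fix $i\in S$ and write $XX^\top e_i/q=e_i+\xi$. Then $\xi_i=0$. Conditioning on row $i$ of $X$ shows that the other entries of $\xi$ are independent and symmetric, with variance $1/q$ and fourth moment at most $3/q^2$. The score of $i$ equals $H_{ii}+2e_i^\top H\xi+\xi^\top H\xi$, so its mean is
$$(1-1/q)H_{ii}+\operatorname{tr}(H)/q .$$
The linear and quadratic terms are uncorrelated by symmetry. Using $\|He_i\|^2\le\gamma\|H\|$ and $\|H\|_F^2\le N\gamma\|H\|$, the variance is at most
$$\frac{4\|He_i\|^2}{q}+\frac{2\|H\|_F^2}{q^2}\le\frac{6\gamma N\|H\|}{q^2}\le\frac{12c_0\gamma^2N^2}{q^3}.$$

Call $i$ *inaccurate* if its score differs from its mean by at least $(1-\theta)\gamma/4$. By Chebyshev's inequality, this has probability at most
$$\eta=192\,c_0(1-\theta)^{-2}\kappa^{-3}2^{-s}.$$
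Except with probability $9\eta$, the index $j$ is accurate and fewer than $N/8$ indices are inaccurate. The mean score of $j$ exceeds that of any coordinate that is not $\theta$-greedy by more than $(1-\theta)\gamma/2$. So every index scoring at least as high as $j$ is $\theta$-greedy or inaccurate. There are fewer than $3N/8\le\lfloor N/2\rfloor$ such indices, and $j$ is kept. ∎

### B.4 Proof of Lemma 5.4

Extend $f$ by zero outside the cube, so that it is continuously differentiable on $\mathbb R^n$. Take a normalized algorithm with $q<n$ measurements. On input $w$, let $\hat\jmath(w)$ be its output and let $\Pi=\Pi(w)$ be the projector onto the span of its queries.

Complete the queries to an orthonormal basis that depends measurably on the $q$ answers. The map from $w$ to its coordinates in this basis is a bijection. It preserves Lebesgue measure, by Fubini's theorem applied one coordinate at a time. In these coordinates, the map
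$$w\mapsto w+\lambda(I-\Pi)e_j$$
fixes the first $q$ coordinates and translates the others by a function of the first $q$. It therefore preserves both the output and Lebesgue measure. So, for fixed $j$, the probability of error equals
$$\int\mathbf 1\{\hat\jmath(w)\ne j\}f(w-\lambda e_j)\,dw=\int\mathbf 1\{\hat\jmath(w)\ne j\}f(w-\lambda\Pi e_j)\,dw. \tag{7}$$
Integrating first over the last $n-q$ coordinates also gives
$$\int\nabla f(w)^\top(I-\Pi)e_j\,dw=0. \tag{8}$$

From now on, $w$ has density $f$, the index $j$ is independent and uniform, and the algorithm is run on $w$. Put
$$\Delta=\lambda\Pi e_j,\qquad\sigma=\nabla\ln f(w),\qquad\xi=-\Delta^\top\sigma,\qquad R=\sum_i\frac{\Delta_i^2}{(1-|w_i|)^2}.$$
The moments $\mathbb E\sigma_i^2$ and $\mathbb E(1-|w_i|)^{-4}$ are finite absolute constants. Since $\mathbb E\sigma=0$, equation (8) gives $\mathbb E\xi=0$. Averaging over $j$, and using Cauchy–Schwarz with $\sum_i\Pi_{ii}^2\le q$, we obtain
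$$\mathbb E\xi^2=\frac{\lambda^2}{n}\mathbb E\|\Pi\sigma\|^2=O(\lambda^2),\qquad\mathbb ER=\frac{\lambda^2}n\mathbb E\sum_i\frac{\Pi_{ii}}{(1-|w_i|)^2}=O\big(\lambda^2\sqrt{q/n}\big).$$

If $R\le1/4$, then $|\Delta_i|\le(1-|w_i|)/2$ for every $i$. Apply $\ln(1+s)\ge s-s^2$, valid for $|s|\le1/2$, to each factor $1\pm w_i$ of $f$. This yields
$$f(w-\Delta)/f(w)\ge e^{\xi-8R}\ge1+\xi-8R .$$

Let $\mathcal G=\{R\le1/4,\ \hat\jmath(w)\ne j\}$. Its complement has probability $\eta\le4\,\mathbb ER+1/n$. By (7), the probability of error is at least
$$\mathbb E\big[\mathbf 1_{\mathcal G}(1+\xi-8R)\big]\ge1-\eta-\sqrt{\eta\,\mathbb E\xi^2}-8\,\mathbb ER,$$
where we used $\mathbb E\xi=0$ and Cauchy–Schwarz. This exceeds $1/2$ when $q/n$ and $1/n$ are below a constant depending only on $\lambda$. ∎
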